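\documentclass[preprint,10pt]{elsarticle}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Rates of Three-Step Spline Estimation in Locally Stationary Varying-Coefficient Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Huang and You proposed a three-step spline estimator for the regression function $\alpha_0(u)+\sum_k\alpha_k(u)\beta_k(x_k)$ with locally stationary covariates, and stated its $L_2$ rates. We derive the rates from one observation: the second and third steps can only lower the residual sum of squares, and every fit with a small residual sum of squares is close to the truth. The original statements are false as printed, so we prove them in corrected form. Under an identifiability condition and two conditions on the tuning parameters, we obtain the stated rate for the additive components. For the varying coefficients we obtain the stated rate with one bias term corrected. Counterexamples show that this correction is unavoidable and that none of the three conditions can simply be omitted.
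\end{abstract}
\end{frontmatter}

\section{Introduction}

Many time series look stationary over short periods while their distribution drifts over long ones. Dahlhaus \cite{D} formalized this as local stationarity, and Vogt \cite{V} developed kernel regression for such data. With several covariates, some structure is needed to retain a one-dimensional rate of convergence. Additivity is the usual choice, and its spline theory is due to Stone \cite{S} and Huang \cite{H98}, among others.

Zhang and Wang \cite{ZW} let each additive component carry a time-varying coefficient. Hu, Huang and You \cite{HHY} brought this model from functional data to locally stationary series:
\begin{equation}\label{model}
Y_t=m(u_t,X_t)+\xi_t,\qquad m(u,x)=\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k).
\end{equation}
Here $u_t=t/T$ for $1\le t\le T$, the covariates $X_t=X_{t,T}$ lie in $[0,1]^p$, and $\xi_t=\sigma(u_t,X_t)\varepsilon_t$. For $k\ge1$ the components are normalized by $\|\alpha_k\|=1$ and $\beta_k(0)=0$, where $\|\cdot\|$ is the Lebesgue $L_2$ norm. The main results of \cite{HHY}, Theorems 1 and 2, give the rates of a three-step spline estimator. Their proof makes a separate bias and variance analysis of each step, twice with estimated regressors. Other estimators, for longitudinal data, are studied in \cite{HHY20,HHY21,ZZW}. A journal version of \cite{HHY} appeared as \cite{HHY19}; our comparisons and corrections refer only to the preprint.

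In this paper we analyse the same estimator by a shorter route. One norm equivalence controls the design of all three steps. One inequality for the residual sum of squares (Lemma \ref{descent}) then gives the rate of both later fits, whatever the dependence between the estimated regressors and the errors. What remains is the normalization $\beta_k(0)=0$. It requires a pointwise bound, which $L_2$ estimates alone do not give, and we obtain it from an elementary fact about band matrices.

We do not prove the two theorems verbatim, because they are false in that form. We add conditions (B1)--(B3) below, and replace the term $\rho_A^2/N_T$ in Theorem 1 by $\rho_A^2$. The conclusion of Theorem 2 is unchanged. The model identification results of \cite{HHY} are not considered.

Several ingredients are borrowed. Comparing empirical and theoretical norms is the method of \cite{S,H98}, and Chen and Christensen \cite{CC} do so by matrix concentration for $\beta$-mixing data. Splitting an error into a tangent part and a quadratically small remainder is familiar in low-rank matrix recovery \cite{CR,WCCL}. Lemma \ref{band} is a weak form of Demko's theorem \cite{De}, proved by a commutator argument as in \cite{J}. Huang \cite{H03} used such bounds to control the pointwise bias of spline regression.

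Section 2 describes the estimator, Section 3 states the results, and Section 4 gives the counterexamples. Assumptions and proofs are in the Appendix.

\section{Model Estimation}

Let $G_k$, $1\le k\le p$, and $H_k$, $0\le k\le p$, be spline spaces on $[0,1]$ of fixed orders $p_k\ge1$ and $q_k\ge1$. They have $K_{k,A}\ge1$ and $K_{k,C}\ge1$ interior knots, and the knots may depend on $k$. Put $K_A=\max_kK_{k,A}$ and $K_C=\max_kK_{k,C}$. We identify a function $F(u,x)$ with its values $F(u_t,X_t)$ and write
\[
\ip F{F'}_T=\frac1T\sum_{t=1}^TF(u_t,X_t)F'(u_t,X_t),\qquad Q(F)=\|Y-F\|_T^2 ,
\]
where $\|\cdot\|_T$ is the associated norm. Members of $H_k$ are functions of $u$, and members of $G_k$ are functions of $x_k$. The estimator of \cite{HHY} is as follows.

\medskip\noindent\textbf{Step I: Initial estimators.}
Divide the sample into $N_T$ consecutive blocks of length $I_T=T/N_T$. On block $s$, fit $c+\sum_kg_k^{(s)}$, $g_k^{(s)}\in G_k$, by least squares. Set
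\[
\hat\gamma_k=\frac1{N_T}\sum_s\big\{g_k^{(s)}-g_k^{(s)}(0)\big\}.
\]

\noindent\textbf{Step II: Varying-coefficient components.}
Let $F_2=\hat\delta_0+\sum_k\hat\delta_k\hat\gamma_k$ minimize $Q$ over $\hat\delta_k\in H_k$. Set $\hat\alpha_0=\hat\delta_0$ and $\hat\alpha_k=\hat\delta_k/\|\hat\delta_k\|$ for $k\ge1$.

\medskip\noindent\textbf{Step III: Additive components.}
Let $F_3=\hat\alpha_0+\sum_k\hat\alpha_k\check\beta_k$ minimize $Q$ over $\check\beta_k\in G_k$. Set $\hat\beta_k=\check\beta_k-\check\beta_k(0)$.

\section{Asymptotic Results}

Define
\[
\rho_A=\sum_{k=1}^p\inf_{g\in G_k}\|\beta_k-g\|_\infty,\qquad
\rho_C=\sum_{k=0}^p\inf_{h\in H_k}\|\alpha_k-h\|_\infty,
\]
\[
r_T^2=\rho_A^2+\rho_C^2+\frac{K_A\vee K_C}{T}.
\]
The term $k=0$ is absent from $\rho_C$ in \cite{HHY}, but is clearly needed for $\hat\alpha_0$. Besides Assumptions (A1)--(A10) of \cite{HHY}, recalled in the Appendix, we require the following.
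\begin{itemize}
\item[(B1)] For $k\ge1$, $\beta_k\not\equiv0$ and $w_k:=\int_0^1\alpha_k>0$.
\item[(B2)] $K_A^{1+\epsilon}\log^2T=o(I_T)$ for some $\epsilon>0$, and $1/N_T=O(r_T)$.
\item[(B3)] $K_AK_C\log^2T=o(T)$.
\end{itemize}

\begin{remark}
Condition (B1) fixes the sign of $\alpha_k$ and ensures that the target $w_k\beta_k$ of Step I is not zero. No condition on the blocks is listed in (A1)--(A10). For every $K_A$ allowed by (A9), condition (B2) holds with $I_T\asymp(TK_A)^{1/2}$. Condition (B3) follows from (A9) if $K_C=O(K_A)$, and so for the common number of knots recommended in \cite{HHY}. We do not claim that (B2) and (B3) are sharp.
\end{remark}

\begin{proposition}\label{pilot}
Under (A1)--(A10) and (B1)--(B3),
\[
\|\hat\gamma_k-w_k\beta_k\|^2=O_p\big(\rho_A^2+N_T^{-2}+K_A/T\big)=O_p(r_T^2).
\]
\end{proposition}

\begin{thm}\label{alpha}
Under the same assumptions, for $k=0,\dots,p$,
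\[
\|\hat\alpha_k-\alpha_k\|^2+\frac1T\sum_{t=1}^T\{\hat\alpha_k(u_t)-\alpha_k(u_t)\}^2
=O_p\Big(\rho_A^2+\rho_C^2+\frac{K_A\vee K_C}T\Big).
\]
\end{thm}

\begin{thm}\label{beta}
Under the same assumptions, for $k=1,\dots,p$,
\[
\|\hat\beta_k-\beta_k\|^2=O_p\Big(\rho_A^2+\rho_C^2+\frac{K_A\vee K_C}T\Big).
\]
\end{thm}

\begin{remark}
Theorem \ref{alpha} agrees with the bound stated in \cite{HHY} whenever $\rho_A^2=O(\rho_C^2+(K_A\vee K_C)/T)$. Suppose, for instance, that all components have smoothness $d\ge1$, the spline orders are at least $d$, and $K_A\asymp K_C\asymp T^{1/(2d+1)}$. Then (B3) holds, and both theorems give the usual univariate rate $T^{-2d/(2d+1)}$.
\end{remark}

\begin{remark}
The $\alpha_k$ may be linearly dependent, as in a purely additive model. The Gram matrix of Step III can then be singular, but the proof never inverts it. Any minimizer may be used.
\end{remark}

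\section{Counterexamples}

The proofs do not depend on this section. In the examples $p=1$, $\sigma=1$, $\beta_1(x)=x$, and the errors are iid standard normal and independent of the covariates. Assumptions (A1)--(A10) hold throughout.

\begin{example}[The term $\rho_A^2/N_T$]
Let the $X_t$ be iid uniform, $\alpha_0=0$, $\alpha_1(u)=\sqrt3u$ and $N_T=I_T=\sqrt T$. Let $G_1$ consist of the step functions on $J\asymp T^{1/5}$ equal intervals. Let $H_0$ be the step functions and $H_1$ the linear splines with the single knot $1/2$. Then (B1)--(B3) hold, $\rho_A=1/(2J)$ and $\rho_C=0$. The bound stated in \cite[Theorem 1]{HHY} is $o(\rho_A^2)$.

Let $b(x)$ be the left endpoint of the interval containing $x$. Then
\[
Y_t=\rho_A\alpha_1(u_t)+\alpha_1(u_t)b(X_t)+\xi_t',
\]
where, given all the $b(X_t)$, the $\xi_t'$ are independent and centred with bounded variances. This is a model without spline error in $x$, so the proof of Proposition \ref{pilot} gives $\|\hat\gamma_1-w_1b\|=O_p(\sqrt{J/T})=o_p(\rho_A)$. Step II has five regressors, and their Gram matrix has a nonsingular limit. Hence
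\[
\hat\delta_0=\rho_A\{h_0+o_p(1)\},\qquad w_1\hat\delta_1=\alpha_1+\rho_A\{h_1+o_p(1)\},
\]
where $h_0(u)+h_1(u)x$ is the projection of $\alpha_1(u)$ on $H_0+xH_1$ in $L_2([0,1]^2)$.

The residual of this projection is orthogonal to $1$ and $x$, so $\int h_1=0$ and $\int h_0=w_1\ne0$. Also $h_1\ne0$, since otherwise orthogonality to $H_0$ and to $x\alpha_1$ would force $\alpha_1\in H_0$. Thus $h_1$ is not a multiple of $\alpha_1$. It follows that both $\|\hat\alpha_0-\alpha_0\|$ and $\|\hat\alpha_1-\alpha_1\|$ are of exact order $\rho_A$, contrary to the stated bound. The factor $1/N_T$ in \cite{HHY} comes from averaging the biases of the blocks as if they were orthogonal.
\end{example}

\begin{example}[Condition (B1)]
Changing the signs of both $\alpha_k$ and $\beta_k$ leaves the data unchanged, and $\alpha_k$ does not affect the data if $\beta_k\equiv0$. The case $w_k=0$ must be excluded too. Take iid uniform $X_t$, $\alpha_0=0$, $\alpha_1(u)=\sqrt2\sin2\pi u$ and $N_T$ even. Let $H_0=H_1$ be the step functions on an even number of intervals containing equally many $u_t$. The map $(X_t,Y_t)\mapsto(X_{t+T/2},-Y_{t+T/2})$, with indices modulo $T$, preserves the law of the data and reverses the sign of $\ip{\hat\delta_1}{\alpha_1}_T$. So $\|\hat\alpha_1-\alpha_1\|_T\ge1$ with probability at least $1/2$.
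\end{example}

\begin{example}[Long blocks]
Take $N_T=1$, $\alpha_0(u)=u$ and $\alpha_1=1$. Let all three spaces be the linear splines with knot $1/2$. Generate $X_t(u)$ with density $f_u(x)=1+(u/2)\cos2\pi x$ by the quantile transform of iid uniforms, and put $X_t=X_t(u_t)$. The mean of $|x-1/2|$ under $f_u$ is $1/4+u/(2\pi^2)$. By symmetry and the law of large numbers, $\hat\gamma_1$ tends to $\gamma(x)=x+\lambda(|x-1/2|-1/2)$ with $\lambda\ne0$.

If $\hat\alpha_0$ and $\hat\alpha_1$ were both consistent, the limit of $F_2$ would be $u+c\gamma(x)$ for a constant $c$. The mean residual $1/2-c\int\gamma f_u$ is affine in $u$ and orthogonal to $H_0$, so it would vanish identically. This is impossible, because $\int\gamma f_u$ is not constant.
\end{example}

\begin{example}[Short intervals]
Let $X_t$ equal $X_{t-1}$ with probability $1/2$, and be a fresh uniform variable otherwise. Divide the sample into intervals of $\lfloor\log T\rfloor$ times. With probability tending to one, $X_t$ is constant on one of them. If these are the blocks, Step I does not determine $\hat\gamma_1$. If they are the knot intervals of step functions $H_0=H_1$, which (A10) allows, Step II has arbitrarily large solutions. So a lower bound on $I_T$ and some strengthening of (A10) are both needed.
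\end{example}

\appendix
\section{Assumptions and Proofs}

\subsection{Assumption Sets}

We list only the parts of the assumptions of \cite{HHY} that we use. The letters $c,C$ denote positive constants independent of $T$, and $T$ is large.
\begin{itemize}
\item[(A1)] For each $u$ there is a stationary process $X_t(u)$ in $[0,1]^p$ with $|X_t-X_t(u)|\le(|u_t-u|+1/T)U_{t,T}(u)$ and $EU_{t,T}(u)^2\le C$.
\item[(A2)] The density of $X_t(u)$ lies between $c$ and $C$ on $[0,1]^p$.
\item[(A3)] Given the covariates, the $\varepsilon_t$ are uncorrelated, with mean $0$ and variance $1$. (We read the conditioning in \cite{HHY} as being on the whole covariate array.)
\item[(A4)] The strong mixing coefficients of $(X_t)$ satisfy $\alpha_{\rm mix}(j)\le Ce^{-cj}$.
\item[(A5)] $\sigma$ is bounded.
\item[(A6)] Each $\alpha_k$ is Lipschitz.
\item[(A7)] Each $\beta_k$ is Lipschitz.
\item[(A8)] Every knot sequence has bounded mesh ratio.
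\item[(A9)] $K_{k,A}\asymp K_A$ and $K_A\log T=o(\sqrt T)$.
\item[(A10)] $K_{k,C}\asymp K_C=o(T)$.
\end{itemize}

\subsection{Notation and Standard Facts}

Write $K,N,I,r$ for $K_A,N_T,I_T,r_T$. The Euclidean and spectral norms are denoted by $|\cdot|$, and the maximum norm and its operator norm by $|\cdot|_\infty$. Put $g^\circ=g-\int_0^1g$ and $G_k^\circ=\{g^\circ:g\in G_k\}$. An \emph{additive spline} is a function $g=g_0+\sum_kg_k$ with $g_0\in\mathbb R$ and $g_k\in G_k^\circ$. It satisfies $\|g\|^2=g_0^2+\sum_k\|g_k\|^2$.

\medskip\noindent\emph{Splines} \cite{dB}. The B-splines $B_{kl}$ of $G_k$ are nonnegative, sum to one and have total variation at most $2$. Their supports have length $O(1/K)$. Moreover $B_{k1}(0)=1$, and $B_{kl}B_{kl'}=0$ if $|l-l'|\ge p_k$. With $\psi_{kl}=K^{1/2}B_{kl}$ and $g=\sum_l\theta_l\psi_{kl}$,
\[
\|g\|\asymp|\theta|,\qquad \|g\|_\infty\le K^{1/2}|\theta|_\infty,\qquad g(0)=K^{1/2}\theta_1 .
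\]
The same holds for the basis $\varphi_{ki}$ of $H_k$, scaled by $K_C^{1/2}$. Also $\rho_A\le C/K$ and $\rho_C\le C/K_C$, so $r\to0$. Fix $\alpha_k^*\in H_k$ and $\beta_k^*\in G_k$ with $\|\alpha_k^*-\alpha_k\|_\infty\le\rho_C$, $\|\beta_k^*-\beta_k\|_\infty\le2\rho_A$ and $\beta_k^*(0)=0$. Then $m^*=\alpha_0^*+\sum_k\alpha_k^*\beta_k^*$ satisfies $\|m-m^*\|_\infty\le Cr$.

\medskip\noindent\emph{Polynomials.} Let $P$ have degree less than $q=\max_kq_k$, and let an interval $S$ contain $n\ge1$ sample times. Riemann sums and equivalence of norms give
\begin{equation}\label{poly}
\max_{u_t\in S}P(u_t)^2\le\frac Cn\sum_{u_t\in S}P(u_t)^2,\qquad
\frac1n\sum_{u_t\in S}P(u_t)^2\asymp\frac1{|S|}\int_SP^2,
\end{equation}
the second for $n$ large. Likewise $\int_SP^2\le C\int_{S'}P^2$ if $S'$ is a subinterval with $|S'|\ge c|S|$.

\medskip\noindent\emph{Mixing.} Fix $\ell\asymp\log T$ such that $\alpha_{\rm mix}(\ell)\le T^{-10}$. Suppose $W$ and $W'$ are functions of $(X_s)_{s\le t-\ell}$ and $X_t$, respectively. Ibragimov's inequality \cite{I} gives
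\begin{equation}\label{cov}
|\mathrm{Cov}(W,W')|\le4T^{-10}\|W\|_\infty\|W'\|_\infty .
\end{equation}

\noindent\emph{Matrix Freedman inequality} \cite[Theorem 1.2]{Tr}. Let $M_i$ be symmetric $d\times d$ martingale differences with $|M_i|\le R$, and let $\Sigma=\sum_iE(M_i^2\mid\text{past})$. Then for $x,v>0$,
\begin{equation}\label{freedman}
P\Big(\Big|\sum_iM_i\Big|\ge x,\ |\Sigma|\le v\Big)\le2d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\end{equation}

\subsection{Proofs for Main Theorems}

Local stationarity is used only in the first lemma.

\begin{lemma}\label{moments}
Uniformly in $t$, $Eg(X_t)^2\asymp\|g\|^2$ for additive splines $g$. Moreover, for $j\ne k$,
\[
P\{\psi_{kl}(X_t)\ne0\}\le C/K,\qquad P\{\psi_{kl}(X_t)\psi_{jl'}(X_t)\ne0\}\le C/K^2 .
\]
\end{lemma}
\begin{proof}
Let $X'=X_t(u_t)$. By (A1), $P(|X_t-X'|>\delta)\le C(T\delta)^{-2}$. Take $\delta=1/K$. The two probability bounds then follow from (A2) and $K^2/T^2\le K^{-2}$.

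Next take $\delta=T^{-2/3}$. A given point lies between the $k$th coordinates of $X_t$ and $X'$ with probability at most $C\delta+C(T\delta)^{-2}\le CT^{-2/3}$. Integrating against the variation of $B_{kl}$ gives $E\{B_{kl}(X_t)-B_{kl}(X')\}^2\le CT^{-2/3}$. Boundedly many B-splines are nonzero at either point, so
\[
E\{g(X_t)-g(X')\}^2\le CKT^{-2/3}\|g\|^2=o(1)\|g\|^2 .
\]
Finally $Eg(X')^2\asymp\|g\|^2$ by (A2).
\end{proof}

Let $H=H_0+\dots+H_p$. The knots of all the $H_k$ together cut $[0,1]$ into $O(K_C)$ \emph{cells}. A knot interval of any $H_k$ contains boundedly many cells, so its longest cell has length at least $c/K_C$. Let $\mathcal I$ consist of these knot intervals, their longest cells, and the blocks $((s-1)/N,s/N]$. By (B2) and (B3), the number $n$ of sample times in $S\in\mathcal I$ satisfies
\[
\eta_S:=(K/n)^{1/2}\log T\to0\quad\text{uniformly in }S.
\]
For $u_t\in S$, let $s_t\in[0,1]$ be its relative position in $S$. Let $V_t$ be the vector with entries $s_t^i\psi_{kl}(X_t)$, $0\le i<q$, and put $Z_t=V_tV_t^\top$.

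\begin{lemma}\label{conc}
There is an event $\mathcal E$, determined by the covariates, such that $P(\mathcal E)\to1$ and, on $\mathcal E$,
\[
\Big|\frac1n\sum_{u_t\in S}(Z_t-EZ_t)\Big|\le C\eta_S\qquad\text{for all }S\in\mathcal I .
\]
\end{lemma}
\begin{proof}
The matrix $Z_t$ has dimension $O(K)$, $|Z_t|\le CK$, and $|EZ_t|\le C$ by Lemma \ref{moments}. Put $Z_t'=E(Z_t\mid X_s,\,s\le t-\ell)$. Apply \eqref{cov} to each entry of $Z_t$, with $W$ the sign of the same entry of $Z_t'-EZ_t$. This shows that $\sum_t|Z_t'-EZ_t|\le1$ outside an event of probability $O(T^{-6})$.

Along each residue class of $t$ modulo $\ell$, the $Z_t-Z_t'$ are martingale differences with conditional second moments at most $CKZ_t'$. Use \eqref{freedman} with $R=CK$, $v=CKn/\ell$ and $x=Ln\eta_S/\ell$, where $L\ge1$ is a constant. The exponent is at least $cLn\eta_S^2/(K\ell)\ge c'L\log T$. For large $L$, a union bound over the $\ell$ classes and the $O(T)$ intervals completes the proof.
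\end{proof}

From now on we work on $\mathcal E$. Expectations are unconditional unless stated otherwise.

\begin{lemma}\label{norm}
\begin{itemize}
\item[(i)] Let $S\in\mathcal I$. If on $S$ the function $F$ is a polynomial in $u$ of degree less than $q$ whose coefficients are additive splines, then
\[
\frac1T\sum_{u_t\in S}F(u_t,X_t)^2\asymp\int_S\int F^2\,dx\,du .
\]
\item[(ii)] $\|f\|_T\asymp\|f\|$ for $f\in H_j\otimes G_k$.
\item[(iii)] $\|h+\sum_kf_k\|_T\asymp\|h\|_T+\sum_k\|f_k\|$ for $h\in H$ and $f_k\in H_k\otimes G_k^\circ$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We can write $F(u_t,X_t)=\theta^\top V_t$ with $|\theta|^2\asymp|S|^{-1}\int_S\int F^2$. By Lemma \ref{moments} and \eqref{poly}, $n^{-1}\sum_t\theta^\top(EZ_t)\theta\asymp|\theta|^2$. Now apply Lemma \ref{conc} and $n\asymp T|S|$.

(ii) Sum (i) over the knot intervals of $H_j$.

(iii) Put $F=h+\sum_kf_k$. Then $\int F^2dx\ge\int f_k^2dx$ for every $u$. Summing (i) over the longest cells of the knot intervals of $H_k$ gives $\|F\|_T\ge c\|f_k\|$. The rest follows from (ii) and the triangle inequality.
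\end{proof}

The next lemma is the main step. Let $\mathcal M$ be the set of functions $h+\sum_kh_kg_k$ with $h\in H$, $h_k\in H_k$ and $g_k\in G_k$. It contains $m^*$, $F_2$ and $F_3$.

\begin{lemma}\label{descent}
There is a random variable $\zeta=O_p(r)$ such that, with probability tending to one, for all $F,F_1\in\mathcal M$,
\[
Q(F)\le Q(F_1)\quad\Longrightarrow\quad\|F-m^*\|_T\le2\|F_1-m^*\|_T+3\zeta .
\]
\end{lemma}
\begin{proof}
Write $F=h+\sum_kh_kg_k$ with $g_k\in G_k^\circ$, and put $d=\|F-m^*\|_T$. Fix $k$, and let $a=\alpha_k^*$ and $b=(\beta_k^*)^\circ$. Then $\|ab\|\ge c$ by (B1), and $d_k:=\|h_kg_k-ab\|\le Cd$ by Lemma \ref{norm}(iii).

Let $h_k^\perp$ and $g_k^\perp$ be the parts of $h_k$ and $g_k$ that are $L_2$-orthogonal to $a$ and $b$, respectively. Projecting $h_kg_k-ab$ in one variable or in both shows that each of $\|h_k^\perp g_k\|$, $\|h_kg_k^\perp\|$ and $\|h_k^\perp g_k^\perp\|$ is at most $d_k$. Hence
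\[
\|h_k^\perp g_k^\perp\|\,\|ab\|\le\|h_k^\perp g_k^\perp\|\big(\|h_kg_k\|+d_k\big)
\le\|h_k^\perp g_k\|\,\|h_kg_k^\perp\|+d_k^2\le2d_k^2 .
\]
So $F''=\sum_kh_k^\perp g_k^\perp$ satisfies $\|F''\|_T\le C\min(d,d^2)$, and $F'=F-m^*-F''$ satisfies $\|F'\|_T\le Cd$. These two functions lie in nonrandom spaces:
\[
F'\in\mathcal T=H+\sum_k(\alpha_k^*G_k+\beta_k^*H_k),\qquad F''\in\mathcal L=\sum_kH_k\otimes G_k .
\]
Here $\dim\mathcal T\le C(K+K_C)$ and $\dim\mathcal L\le CKK_C=o(T)$. By (A3) and (A5), the empirical projection $\Pi$ on a nonrandom space satisfies $E\|\Pi\xi\|_T^2\le C\dim/T$. Therefore, uniformly in $F\in\mathcal M$,
\[
|\ip{F-m^*}\xi_T|\le Cd\,\|\Pi_{\mathcal T}\xi\|_T+Cd^2\|\Pi_{\mathcal L}\xi\|_T=O_p(r)\,d+o_p(1)\,d^2 .
\]
Since $Q(F)-Q(m^*)=d^2-2\ip{F-m^*}{\xi+m-m^*}_T$, with probability tending to one we have
\[
|Q(F)-Q(m^*)-d^2|\le\zeta d+d^2/2\qquad\text{for all }F\in\mathcal M,
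\]
where $\zeta=O_p(r)$. If $Q(F)\le Q(F_1)$ and $d_*=\|F_1-m^*\|_T$, this gives $d^2-2\zeta d\le3d_*^2+2\zeta d_*$. Thus $(d-\zeta)^2\le3(d_*+\zeta)^2$, and the claim follows.
\end{proof}

The last lemma serves to evaluate splines at $0$.

\begin{lemma}\label{band}
Let $D$ be symmetric, with bounded bandwidth and eigenvalues in $[c,C]$. Then for all $\theta$ and $i$,
\[
\theta_i^2\le C'\sum_l\frac{(D\theta)_l^2}{(1+|l-i|)^2},
\]
where $C'$ does not depend on the dimension. In particular, $|D^{-1}|_\infty$ is bounded.
\end{lemma}
\begin{proof}
Let $\Lambda=\mathrm{diag}(1+|l-i|)_l$ and $a=D^{-1}e_i$, where $e_i$ is the $i$th unit vector. The matrix $D\Lambda-\Lambda D$ is banded with bounded entries, so its norm is bounded. Since $D\Lambda a=e_i+(D\Lambda-\Lambda D)a$, the norm $|\Lambda a|$ is bounded. Apply the Cauchy--Schwarz inequality to $\theta_i=(\Lambda a)^\top\Lambda^{-1}D\theta$.
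\end{proof}

\noindent\textbf{Proof of Proposition \ref{pilot}.}
Let $C_{ks}$ be the mean of $\alpha_k$ over block $s$, so that $N^{-1}\sum_sC_{ks}=w_k$. On this block,
\[
Y=\Big(C_{0s}+\sum_kC_{ks}\beta_k^*\Big)+y+\xi,\qquad |y|_\infty\le C(\rho_A+1/N).
\]
Step I is linear in the response, and the first term contributes exactly $w_k\beta_k^*$ to $\hat\gamma_k$. Let $\ip\cdot\cdot_s$ be the empirical inner product on the block. Write the fit to a vector $z$ as $g_0+\sum_kg_k$ with $g_k\in G_k^\circ$, and let $\theta=L_sz$ collect the coefficients of the $g_k$. By Lemma \ref{norm}(i), $|g_0|+|\theta|\le C\|z\|_s$. In particular $|L_s|\le CI^{-1/2}$.

\emph{Stochastic error.} Given the covariates, the vectors $L_s\xi$ are centred and uncorrelated. The covariance matrix of their average therefore has norm at most $C/(NI)=C/T$. The corresponding splines satisfy $\|g_k\|^2+g_k(0)^2=O_p(K/T)$.

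\emph{Approximation error.} It suffices to show that $|z|_\infty\le1$ implies $|\theta|_\infty\le CK^{-1/2}$, for then $\|g_k\|_\infty\le C$. Split the Gram matrix of the $\psi_{kl}$ on the block as $\Gamma=D+A+\Delta$. Here $D+A=E\Gamma$, and $D$ holds the entries whose two indices have the same $k$. By Lemma \ref{moments}, $D$ satisfies the hypotheses of Lemma \ref{band}, and the entries of $A$ are $O(1/K)$. By Lemma \ref{conc} and (B2), $|\Delta|\le CK^{-\epsilon/2}$.

Next, $\ip{\psi_{kl}}1_s=K^{-1/2}\sum_{l'}\ip{\psi_{kl}}{\psi_{kl'}}_s\le CK^{-1/2}$. So the nonnegative matrix $\Gamma$ has bounded row sums, and hence $|\Delta|_\infty\le C$. The normal equations are $\Gamma\theta=b$, where $b_{kl}=\ip{\psi_{kl}}{z-g_0}_s=O(K^{-1/2})$. Also $|A\theta|_\infty\le CK^{-1/2}|\theta|\le CK^{-1/2}$. With $v=D^{-1}(b-A\theta)$ and $M=-D^{-1}\Delta$, they become
\[
\theta=v+M\theta,\qquad|v|_\infty\le CK^{-1/2},\quad|M|_\infty\le C,\quad|M|\le CK^{-\epsilon/2}.
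\]
Iterating $\nu=\lceil1/\epsilon\rceil$ times gives $|\theta|_\infty\le\sum_{i<\nu}|M^iv|_\infty+|M^\nu\theta|\le CK^{-1/2}$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{alpha}.}
Put $F_1=\alpha_0^*+\sum_kw_k^{-1}\alpha_k^*\hat\gamma_k$. Proposition \ref{pilot} and Lemma \ref{norm}(ii) give $\|F_1-m^*\|_T=O_p(r)$. Now $F_1$ is a candidate in Step II, and $F_2$ is a candidate in Step III. Hence $Q(F_3)\le Q(F_2)\le Q(F_1)$, and Lemma \ref{descent} gives
\begin{equation}\label{fits}
\|F_2-m^*\|_T+\|F_3-m^*\|_T=O_p(r).
\end{equation}
Apply Lemma \ref{norm}(iii) to
\[
F_2-F_1=(\hat\delta_0-\alpha_0^*)+\sum_k(\hat\delta_k-\alpha_k^*/w_k)\hat\gamma_k .
\]
Since $\|\hat\gamma_k^\circ\|\to w_k\|\beta_k^\circ\|>0$ in probability, we get $\|\hat\delta_k-\alpha_k^*/w_k\|=O_p(r)$ for $k\ge1$. Lemma \ref{norm}(ii) and the triangle inequality then give $\|\hat\delta_0-\alpha_0^*\|=O_p(r)$. For $k\ge1$ we have $\|\hat\delta_k\|=1/w_k+O_p(r)$, because $w_k>0$. So $\|\hat\alpha_k-\alpha_k^*\|=O_p(r)$ for every $k$, and Lemma \ref{norm}(ii) gives the same bound in the empirical norm. \qed

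\medskip\noindent\textbf{Proof of Theorem \ref{beta}.}
Put $\tilde F=\hat\alpha_0+\sum_j\hat\alpha_j\beta_j^*$ and $g_j=(\check\beta_j-\beta_j^*)^\circ$. Then $F_3-\tilde F=h+\sum_j\hat\alpha_jg_j$ with $h\in H$. By \eqref{fits}, Theorem \ref{alpha} and Lemma \ref{norm}(iii),
\[
\|h\|_T+\sum_j\|g_j\|=O_p(r).
\]
Since $\hat\beta_k-\beta_k^*=g_k-g_k(0)$, it remains to show that $g_k(0)=O_p(r)$.

Write $\psi_l=\psi_{kl}$. By Lemma \ref{norm}(ii), the matrix $(\ip{\hat\alpha_k\psi_l}{\hat\alpha_k\psi_{l'}}_T)$ satisfies the hypotheses of Lemma \ref{band}. That lemma and the normal equations of Step III give
\begin{equation}\label{anchor}
g_k(0)^2\le CK\sum_l\frac{z_l^2}{l^2},\qquad
z_l=\ip{\hat\alpha_k\psi_l}{\hat\alpha_kg_k}_T=\ip{\hat\alpha_k\psi_l}{\xi+R}_T,
\end{equation}
where $R=m-\tilde F-h-\sum_{j\ne k}\hat\alpha_jg_j$ has $\|R\|_T=O_p(r)$. We shall bound $z_l^2$ by $O_p(1)U_l$, with a factor independent of $l$ and with $EU_l\le Cr^2/K$. Markov's inequality in \eqref{anchor} then finishes the proof.

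\emph{Stochastic error.} Expanding $\hat\alpha_k-\alpha_k^*$ in the basis $\varphi_{ki}$ gives
\[
\ip{\hat\alpha_k\psi_l}\xi_T^2\le O_p(1)\Big\{\ip{\alpha_k^*\psi_l}\xi_T^2+r^2\sum_i\ip{\varphi_{ki}\psi_l}\xi_T^2\Big\}.
\]
By (A3) and Lemma \ref{moments}, the expression in braces has mean at most $C(1+r^2K_C)/T\le Cr^2/K$.

\emph{The remainder.} Put $a_j=\hat\alpha_j$ if $K_C\le K$, and $a_j=\alpha_j^*$ otherwise. Because $(K\wedge K_C)r^2=O(1)$, in both cases
\[
\|a_j\|_\infty=O_p(1),\qquad\|\hat\alpha_j-a_j\|=O_p(K^{-1/2}).
\]
Let $R'$ be $R$ with $a_j$ in place of $\hat\alpha_j$ in the last sum. By Lemma \ref{norm}(ii) and the Cauchy--Schwarz inequality, uniformly in $l$,
\[
\ip{\hat\alpha_k\psi_l}R_T=\ip{a_k\psi_l}{R'}_T+O_p(rK^{-1/2}).
\]
Let $\chi_i$ run through the $\psi_{jl'}$ with $j\ne k$ and the functions $(T/n_S)^{1/2}1_S(u)$, where $S$ is a cell containing $n_S\ge1$ sample times. We have
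\[
|R'|\le Cr+C\sum_{j=0}^p|\hat\alpha_j-\alpha_j^*|+|h|+O_p(1)\sum_{j\ne k}|g_j| .
\]
By the first part of \eqref{poly}, at the sample points this is at most $\sum_ic_i\chi_i$ with $\sum_ic_i^2=O_p(r^2)$. Consequently
\[
\ip{a_k\psi_l}{R'}_T^2\le O_p(r^2)\sum_i\ip{\psi_l}{\chi_i}_T^2 .
\]

We must check that the last sum has mean $O(1/K)$. By Lemma \ref{moments}, $E\ip{\psi_l}{\chi_i}_T$ is $O(1/K)$ for a B-spline and $O(\{n_S/(TK)\}^{1/2})$ for a cell. The squares of these means add up to $O(1/K)$. The same lemma shows that $W_t=(\psi_l\chi_i)(u_t,X_t)$ satisfies $\sum_tEW_t^2\le CT$, and clearly $|W_t|\le CT$. Use the Cauchy--Schwarz inequality for lags below $\ell$ and \eqref{cov} for the others. This gives $\mathrm{Var}\ip{\psi_l}{\chi_i}_T\le C\ell/T$. There are $O(K+K_C)$ functions $\chi_i$, and $(K+K_C)\ell/T\le C/K$ by (A9) and (B3). \qed

\end{document}
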